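\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Pe}{\operatorname{Pe}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ecal}{\mathcal{E}}

\title{High-Intensity Capacity of Fast--Slow Communication\\
with Waveform-Actuated Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the fast stream of a fast--slow link is the flow itself, each fast codeword gives the molecular stream a different time-varying impulse response. We determine the capacity of this system to first order at high molecular intensity. The model is one-dimensional drift diffusion with spatially uniform flow, Poisson release of indistinguishable molecules, an absorbing receiver, and neither reset nor feedback. The flow does not depend on the slow message. With $N$ molecules per diffusion time and root-mean-square P\'eclet number $\Pe$, the slow capacity over all flow waveforms is $(1+o(1))\frac{2}{3\pi}[\Lambda(\Lambda+\Pe)]^{3/2}$ nats per diffusion time as $\Lambda=\frac12\ln[N/(1+\Pe)^{3/2}]\to\infty$, uniformly in $\Pe$. Steady flow attains this rate. If the flow is sensed in Gaussian noise at a fixed signal-to-noise ratio, fast symbols are short compared with the advection time, and the slow terminals can use the fast stream as side information, we also obtain the limiting two-stream capacity region. Its boundary divides pumping energy between mean flow and fluctuation. Finally, for actuation cost $|v|^\alpha$ and $\Pe\gg\Lambda\gg1$, steady flow is asymptotically optimal if $\alpha\ge3/2$, whereas pulsing wins by an unbounded factor if $\alpha<3/2$.
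\end{abstract}

\section{Introduction}
A pressure disturbance in a fluid-filled conduit can be sensed far away almost at once. It also moves the fluid, and with it any chemical signal in transit. Motivated by wound signaling in plants, Varshney \cite{varshney} formalized this as fast--slow communication and asked when the two streams begin to compete for a common resource. That work gives an exact answer for distinguishable tokens, a medium reset after each episode, and a drift fixed by a message-independent operating point. It treats counting noise and intersymbol interference numerically, and it leaves open the channel with memory in which the fast waveform itself drives the molecules.

Even with steady flow, molecular capacity is hard to evaluate \cite{gohari}. There are bounds for the inverse-Gaussian timing channel \cite{srinivas} and for particles of finite lifetime \cite{farsad}, as well as orders of growth in time and molecule number \cite{eckford}. Closest to our slow channel, Aminian \emph{et al.} bound the capacity of finite-memory LTI-Poisson channels by computable multiletter expressions \cite{aminian}. Related optical results include the high-intensity capacity of the memoryless Poisson channel \cite{lapidoth} and bounds under spectral constraints \cite{shamai}.

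A time-varying flow removes the transfer function, and the impulse response is then given only by an integral equation \cite{lee}. It also offers new strategies. A pump can rush a pulse to the receiver and then reverse to remove the stragglers, and energy-constrained waveforms of this kind reduce bit error probability relative to constant fields \cite{chou}. We know of no published converse that is asymptotically tight over all such waveforms.

This paper supplies one, for a one-dimensional Poisson link at high intensity whose flow does not depend on the slow message. There are three results. First, we find the slow capacity under a pumping-energy constraint, with its leading constant, across the whole range from pure diffusion to strong advection. No waveform beats steady flow at first order. Second, we find the limiting capacity region when a rapidly varying fast codeword is the flow and is sensed in Gaussian noise. Third, we show that under strong advection the optimality of steady flow has a sharp threshold, at actuation cost exponent $3/2$.

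The lower bound is a volume computation in the spirit of \cite{sow}. The main contribution is the converse, which bounds mutual information by the growth of a determinant along the transport equation and never uses the impulse response. Several of its tools come from analysis. Bounding volume growth by sums of Schr\"odinger eigenvalues goes back to work on turbulence \cite{ruelle,lieb,constantin}. We also use exponential weights \cite{davies}, entropy relative to a positive solution \cite{michel}, the Li--Yau inequality \cite{liyau}, and a form of Moser's logarithmic estimate \cite{moser}.

\section{Waveform-Actuated Slow Communication}
Logarithms are natural unless a base is shown. The symbols $C$ and $\Lambda_0$ denote sufficiently large absolute constants, and $C$ may change from line to line.

\subsection{Transport and counting}
Let $L$ be the link length and $D$ the diffusivity. We measure distance in units of $L$ and time in units of $L^2/D$, so that velocities are P\'eclet numbers. Molecules are released at $0$, move independently on $(-\infty,1)$ according to
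\begin{equation}
 \mathrm{d}Z_t=v(t)\dd t+\sqrt2\dd W_t,
\end{equation}
and are absorbed at $1$. The flow $v$ is any real step function on the coding interval $[0,T]$. Its amplitude, sign, and number of steps are unrestricted. Write
\begin{equation}
 \|v\|_\alpha=\Bigl(\frac1T\int_0^T|v(t)|^\alpha\dd t\Bigr)^{1/\alpha}.
\end{equation}

The slow input is a nonnegative measure $X$ on $[0,T]$, possibly containing impulses. Release times form a Poisson process with mean measure $X$. The medium starts empty and is never cleared. The slow output $Y_s$ is the unlabeled set of absorption times in $[0,T]$, which is again a Poisson process. Every codeword must satisfy
\begin{equation}
 X([0,T])\le NT,\qquad \|v\|_2\le\Pe.
 \label{eq:budgets}
\end{equation}
The second constraint limits the energy dissipated by the pump.

\subsection{Messages and rates}
As in \cite{varshney}, the fast and slow messages $M_f$ and $M_s$ are independent, and $M_s$ is carried only by the molecular input. Thus $v$ may depend on $M_f$ but not on $M_s$. The release $X$ may depend on both. There is no feedback. Messages are uniform, and a rate is achievable if the average error probability vanishes as $T\to\infty$.

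The \emph{slow capacity} $C_s(N,\Pe)$ is the supremum of achievable slow rates, in nats per unit time, when $v$ is designed along with the code and known to both terminals. Define
\begin{equation}
 \Psi(\Lambda,p)=\frac{2}{3\pi}\bigl[\Lambda(\Lambda+p)\bigr]^{3/2}.
\end{equation}
For $p\ge0$, this is an increasing concave function of $p^2$, because its derivative in $p^2$ is proportional to $\sqrt{\Lambda+p}/p$.

\section{Slow Capacity under Arbitrary Flow}
In the next two propositions, $\Lambda$ is a free parameter.

\begin{proposition}[Steady flow]
\label{prop:steady}
Let $p\ge0$, $\Lambda\ge\Lambda_0$, and $N\ge(1+p)^{3/2}e^{2\Lambda}$. With $v\equiv p$, the rate $(1-C\Lambda^{-1}\ln\Lambda)\Psi(\Lambda,p)$ is achievable using release rates that never exceed $N$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:steady}.
\end{IEEEproof}

The converse lets us replace the flow by any function $\bar v$ that produces nearly the same displacement. This freedom will separate the two time scales.

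\begin{proposition}[Waveform bound]
\label{prop:converse}
Let $\Lambda\ge\Lambda_0$, $\Lambda^{-1/2}\le\eps\le1/20$, $N>0$, and $p\ge0$. There is $T_0=T_0(\Lambda,\eps,N,p)$ such that the following holds for $T\ge T_0$. Let $v,\bar v$ be step functions with $\|v\|_{3/2},\|\bar v\|_{3/2}\le p$, and suppose that
\begin{equation}
 \delta(t)=\int_0^t(v-\bar v)\dd r
 \quad\text{satisfies}\quad |\delta(t)|\le\eps\ \text{ on }[0,T].
 \label{eq:delta}
\end{equation}
Then, under the flow $v$, any finitely valued message $M$ encoded in measures of mass at most $NT$ obeys
\begin{equation}
 \frac{I(M;Y_s)}{T}\le
 \min\bigl\{\Psi(\Lambda,\|\bar v\|_2),\,\Psi(\Lambda,p+2\Lambda)\bigr\}
 +C\sqrt\eps\,\Psi(\Lambda,p)+CNe^{-2\Lambda}.
 \label{eq:converse}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendices~\ref{app:reference} and \ref{app:converse}.
\end{IEEEproof}

The idea is as follows. A concentration pattern can be read if it is attenuated by less than $e^{-\Lambda}$, so we weight concentrations by $e^{\Lambda x}$. In a current of velocity $u$, a weighted mode of wavenumber $k$ grows at rate $\Lambda^2+\Lambda u-k^2$. The positive rates sum to about $\Psi(\Lambda,u)$, and this sum limits how fast distinguishable signals reach the receiver. Because counting noise depends on the signal, $u$ includes a diffusive current and differs from $v$. Its mean square, however, cannot appreciably exceed that of $v$.

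\begin{theorem}[Capacity law and optimality of steady flow]
\label{thm:capacity}
Let $\Pe\ge0$ and suppose that
\begin{equation}
 \Lambda=\frac12\ln\frac{N}{(1+\Pe)^{3/2}}\ge\Lambda_0.
 \label{eq:Lambda}
\end{equation}
Then
\begin{equation}
 1-C\frac{\ln\Lambda}{\Lambda}
 \le\frac{C_s(N,\Pe)}{\Psi(\Lambda,\Pe)}
 \le1+C\Lambda^{-1/4},
\end{equation}
and the lower bound is achieved by the steady flow $v\equiv\Pe$.
\end{theorem}
\begin{IEEEproof}
Apply both propositions with $p=\Pe$, $\bar v=v$, and $\eps=\Lambda^{-1/2}$. The last term of \eqref{eq:converse} is $C(1+\Pe)^{3/2}\le C\Lambda^{-3/2}\Psi(\Lambda,\Pe)$.
\end{IEEEproof}

In the rest of the main text, $\Lambda$ is given by \eqref{eq:Lambda}. Multiplying by $D/L^2$ converts the capacity to nats per second. The theorem also holds with any dark current of rate at most $N$: the upper bound follows by data processing, and Appendix~\ref{app:steady} covers the lower bound.

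\section{The Fast--Slow Capacity Region}
Now let the flow be a fast codeword $v_1,v_2,\ldots$ with symbol duration $T_f$. The fast output $Y_f$ consists of these symbols plus independent Gaussian noise of variance $\Pe^2/\rho$, where $\Pe>0$ and $\rho$ is the signal-to-noise ratio. The fast decoder sees $Y_f$, and the slow decoder sees $(Y_f,Y_s)$. We measure $R_f$ in nats per fast symbol and $R_s$ in nats per unit time. The product $\Pe T_f$ is the ratio of symbol duration to advection time.

\subsection{Removing fast fluctuations}
A high-intensity code relies on exponentially small features of the output, so a small change in the channel cannot simply be ignored. It can instead be removed exactly.

\begin{lemma}[Emulation of steady flow]
\label{lem:emulate}
Suppose \eqref{eq:delta} holds with $\bar v\equiv q$ for some $\eps>0$, and both terminals know $v$. Then they can simulate the channel with steady flow $q$ and length $1+3\eps$ without using additional molecules.
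\end{lemma}
\begin{IEEEproof}
In the coordinate $x-\delta(t)$, molecules have drift $q$, the transmitter is at $-\delta(t)$, and the receiver is at $1-\delta(t)$. Imagine a source at $-2\eps$ with input $X^\circ$. The times at which its molecules first meet the transmitter form a Poisson process, whose mean measure $X$ has no more mass than $X^\circ$. The transmitter uses $X$. The receiver continues each absorbed molecule with simulated randomness until it reaches $1+\eps$. By the strong Markov property, the resulting times have the required law.
\end{IEEEproof}

\subsection{The limiting region}
\begin{theorem}[Capacity region]
\label{thm:region}
Fix $\rho>0$, and let $\Lambda\to\infty$ and $\Pe T_f\to0$. After division of $R_s$ by $\Psi(\Lambda,\Pe)$, the Hausdorff distance between the capacity region and
\begin{equation}
 \bigcup_{0\le a\le1}
 \Bigl[0,\tfrac12\ln(1+a\rho)\Bigr]\times
 \Bigl[0,\Psi\bigl(\Lambda,\sqrt{1-a}\,\Pe\bigr)\Bigr]
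 \label{eq:region}
\end{equation}
tends to zero.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} The normalized corners in \eqref{eq:region} are equicontinuous in $a$, so it suffices to treat fixed $a$. Fix $\eta>0$. Choose a zero-mean law on a finite set, with rational probabilities and variance at most $a$, whose mutual information in noise of variance $1/\rho$ exceeds $\frac12\ln(1+a\rho)-\eta$. Constant-composition codes achieve this mutual information. Hence, for some $m$, the $m$-tuples of exactly this composition are the inputs of a memoryless channel of capacity at least $m[\frac12\ln(1+a\rho)-2\eta]$.

Use a long code $(u_i)$ for that channel, and set $v_i=q+\Pe u_i$ with $q=\sqrt{1-a}\,\Pe$. Each $m$-tuple sums to zero. Therefore $\|v\|_2\le\Pe$, and \eqref{eq:delta} holds for $\bar v\equiv q$ with $\eps=O(\Pe T_f)$. The slow decoder first decodes $M_f$, after which Lemma~\ref{lem:emulate} applies. Rescaling the simulated link to unit length and using Proposition~\ref{prop:steady} gives the slow rate $(1-o(1))\Psi(\Lambda,q)$.

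\emph{Converse.} Choose $m\to\infty$ so slowly that $\eps=\max\{\Lambda^{-1/2},m^2\Pe T_f\}\to0$. Divide each fast codeword into windows of $m$ symbols, padding with zeros. Call a window \emph{calm} if its mean square is at most $m^2\Pe^2$. Let $\bar v$ equal the window average on calm windows and $v$ elsewhere. Then \eqref{eq:delta} holds. Put $a=\E\|v-\bar v\|_2^2/\Pe^2$, averaging over $M_f$. Orthogonality gives $\E\|\bar v\|_2^2\le(1-a)\Pe^2$.

Apply Proposition~\ref{prop:converse} conditionally on $M_f$. Fano's inequality and concavity of $\Psi$ in $p^2$ give
\begin{equation}
 R_s\le\Psi\bigl(\Lambda,\sqrt{1-a}\,\Pe\bigr)+o(1)\Psi(\Lambda,\Pe).
\end{equation}

The fast rate is asymptotically at most $1/m$ times the mutual information of a uniformly chosen window. Revealing whether that window is calm costs $\ln2$. In a calm window, the component along the constant vector contributes at most $\frac12\ln(1+m^3\rho)$. The orthogonal component, weighted by the probability of being calm, contributes at most $\frac m2\ln(1+a\rho)$ by concavity. The other windows have probability $\beta\le m^{-2}$ and contribute at most $\frac{\beta m}{2}\ln(1+\rho/\beta)\le\sqrt\rho/2$. Thus $R_f\le\frac12\ln(1+a\rho)+o(1)$.
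\end{IEEEproof}

\begin{corollary}[Shared resource]
\label{cor:shared}
Suppose the budgets may be chosen subject to $\Pe^2+N/\kappa\le\Gamma$, where $\kappa>0$, and the fast noise variance is $\Gamma/\rho$. If the pair $(\Pe,N)=(\sqrt\Gamma,\kappa\Gamma)$ satisfies the hypotheses of Theorem~\ref{thm:region}, then the limiting region is \eqref{eq:region} evaluated at that pair.
\end{corollary}
\begin{IEEEproof}
That pair dominates every feasible split. Conversely, the split $\Pe^2=(1-\eta)\Gamma$, $N=\eta\kappa\Gamma$ changes $\Lambda$ by a bounded amount for fixed $\eta\in(0,1)$. Apply Theorem~\ref{thm:region} and let $\eta\downarrow0$.
\end{IEEEproof}

\subsection{Fast--slow regimes}
The shape of \eqref{eq:region} is governed by $\Pe/\Lambda$, as Table~\ref{tab:regimes} shows. When the fast stream runs at its own capacity, the slow stream retains the fraction $[\Lambda/(\Lambda+\Pe)]^{3/2}$ of its own. Both individual capacities can therefore be approached together exactly when $\Pe/\Lambda\to0$.

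\begin{table}[h]
\centering
\caption{First-order regimes under the hypotheses of Theorem~\ref{thm:region}}
\label{tab:regimes}
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Slow capacity & Effect of fast share $a$ on slow rate\\
\midrule
$\Pe\ll\Lambda$ & $\frac{2}{3\pi}\Lambda^3$ & none\\
$\Pe\asymp\Lambda$ & $\frac{2}{3\pi}[\Lambda(\Lambda+\Pe)]^{3/2}$ & reduction by a bounded factor\\
$\Pe\gg\Lambda$ & $\frac{2}{3\pi}(\Lambda\Pe)^{3/2}$ & multiplication by $(1-a)^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Critical Actuation Cost}
Other actuators may have a nonquadratic cost. For fixed $\alpha>0$, let $C_s^{(\alpha)}(N,\Pe)$ be the slow capacity when the flow constraint in \eqref{eq:budgets} is replaced by $\|v\|_\alpha\le\Pe$.

\begin{theorem}[Steady-to-pulsed transition]
As $\Lambda\to\infty$ and $\Pe/\Lambda\to\infty$,
\begin{equation}
 \frac{C_s^{(\alpha)}(N,\Pe)}{\Psi(\Lambda,\Pe)}\longrightarrow
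 \begin{cases}1,&\alpha\ge3/2,\\ \infty,&0<\alpha<3/2.\end{cases}
\end{equation}
For steady flows alone, the best ratio tends to $1$ in both cases.
\end{theorem}
\begin{IEEEproof}
The last claim follows from Theorem~\ref{thm:capacity}. If $\alpha\ge3/2$, then $\|v\|_{3/2}\le\Pe$. Use the second term of the minimum in \eqref{eq:converse}, with $\bar v=v$ and $\eps=\Lambda^{-1/2}$.

If $\alpha<3/2$, fix $u>1$, pump at speed $u\Pe$ during the first fraction $u^{-\alpha}$ of the block, and then stop. Proposition~\ref{prop:steady} applies with $\Lambda-\ln u$ in place of $\Lambda$. The ratio has lower limit at least $u^{3/2-\alpha}$, and $u$ is arbitrary.
\end{IEEEproof}

\section{Physical Interpretation}
In the token model of \cite{varshney}, slow rate is linear in payload, and competition arises because fast investment displaces tokens. When molecules are plentiful and indistinguishable, their number enters only through a logarithm. Corollary~\ref{cor:shared} shows that displacing them then has no first-order cost.

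The competition moves inside the pump. Mean flow carries molecules but conveys no fast information. Rapid fluctuation conveys fast information but, to first order, neither helps nor harms transport. More pumping energy can raise both rates, although each unit of it serves only one stream.

The threshold $\Pe\asymp\Lambda$ has a simple reading. At high intensity the receiver can exploit exceptionally quick molecules, which cross the link at speeds of order $\Lambda$ by diffusion alone. A pump affects the leading term only when it is at least comparably fast.

\section{Conclusion}
For the one-dimensional Poisson link, the function $\Psi$ gives the high-intensity slow capacity over all flows of given energy, and with it the limiting fast--slow region. The results are first-order, and the proved error terms decay too slowly to give accurate numbers at moderate intensity. They concern long codes, so they do not exclude gains from waveform shaping under a deadline or with uncoded signaling. Feedback, spatially varying flow, and flows that carry the slow message are not covered.

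\appendices
\section{Proof of the Steady-Flow Proposition}
\label{app:steady}
The Fourier transform of the first-passage density has modulus $e^{-\chi(\omega)}$, where $\chi(\omega)=\operatorname{Re}\sqrt{p^2/4+i\omega}-p/2$. Solving for frequency gives
\begin{equation}
 |\omega|=(2\chi+p)\sqrt{\chi(\chi+p)}=\pi\,\partial_\chi\Psi(\chi,p).
\end{equation}
Let $\Omega>0$ satisfy $\chi(\Omega)=\Lambda$, and let $\bar\chi$ be the mean of $\chi$ on $[0,\Omega]$. Integration of the inverse function and direct estimation give
\begin{equation}
 \frac\Omega\pi(\Lambda-\bar\chi)=\Psi(\Lambda,p),\qquad
 \Omega\le\frac{3\pi\Psi(\Lambda,p)}{\Lambda},\qquad
 \Omega\le2\Lambda^2(1+p)^{3/2}.
 \label{eq:Omega}
\end{equation}

Use $n$ slots of length $\Delta=\pi/\Omega$, with constant release rates $x\in[0,N]^n$. Apply Parseval's identity and keep only $|\omega|\le\Omega$. The squared $L^2(0,\infty)$ distance between the output intensities of $x$ and $x'$ is at least $(x-x')^{\mathsf T}\Theta(x-x')$, where $\Theta$ is the Toeplitz matrix with symbol $(4\Delta/\pi^2)e^{-2\chi(\theta/\Delta)}$, $|\theta|\le\pi$. By Szeg\H{o}'s inequality, $(\det\Theta)^{1/n}$ is at least the geometric mean $(4\Delta/\pi^2)e^{-2\bar\chi}$ of the symbol.

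Take a maximal subset of the cube with squared $\Theta$-distances at least $64\Lambda Nn$. The corresponding ellipsoids cover the cube, and each has volume at most $(128\pi e\Lambda N)^{n/2}(\det\Theta)^{-1/2}$. The logarithm of the number of points, divided by $n$, is therefore at least
\begin{equation}
 \tfrac12\ln(N\Delta/\Lambda)-\bar\chi-C\ge\Lambda-\bar\chi-C\ln\Lambda.
\end{equation}
Discard points if there are more than $e^{n\Lambda}$. Dividing by $\Delta$ and using \eqref{eq:Omega} gives the claimed rate.

Observe the output until time $n\Delta+\sqrt n$. Output intensities are at most $N$, and the passage time is finite almost surely. Truncation thus reduces squared distances by $o(n)$, uniformly over pairs, and leaves them at least $32\Lambda Nn$. Even with dark current up to $N$, intensities $y,y'$ are at most $2N$. The Bhattacharyya bound on pairwise error is then
\begin{equation}
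 \exp\Bigl[-\frac12\int(\sqrt y-\sqrt{y'})^2\dd t\Bigr]
 \le\exp\Bigl[-\frac{1}{16N}\int(y-y')^2\dd t\Bigr]\le e^{-2n\Lambda}.
\end{equation}
A union bound completes the proof.

\section{A Reference Source}
\label{app:reference}
Counting noise is small where the intensity is small. The converse must therefore compare each codeword with a reference that follows its rough profile. Here we construct references that are cheap to describe.

Assume the hypotheses of Proposition~\ref{prop:converse}, with $T\ge1$, and put
\begin{equation}
 \nu=Ne^{-2\Lambda},\qquad \Ecal=\nu+\Lambda^{-1/4}\Psi(\Lambda,p).
\end{equation}
Extend $v$ by zero outside $[0,T]$. Let $\Mcal$ be the uncentered Hardy--Littlewood maximal function of $(|v|+\Lambda)\mathbf1_{[-1,T+1]}$. Then $\Mcal\ge|v|+\Lambda$ almost everywhere on $[0,T]$, and the maximal theorem gives
\begin{equation}
 \|\Mcal\|_{3/2}\le C(\Lambda+p).
 \label{eq:maximal}
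\end{equation}

Let $h_r$ be the density, restricted to $[0,T]$, of the time at which a molecule released at time $r$ first reaches $x=\eps$. It exists by Girsanov's theorem. Put $f_X=\int h_r\,X(\mathrm{d}r)$. By the strong Markov property, the channel output has the law produced by a point source at $\eps$ with release rate $f_X$.

\begin{lemma}[Reference source]
\label{lem:reference}
There are $K=e^{C\sqrt\Lambda}$, a label $S=S(X)$, and a function $\bar f\ge\nu$ depending only on the label, such that every admissible $X$ satisfies
\begin{equation}
 \int_0^T\frac{f_X^2}{\bar f}\le CNT,\qquad
 \int_0^T\Bigl(\frac{\bar f}{K}-f_X\Bigr)_+\le C\Ecal T,\qquad
 \int_0^T\bar f\le C(N+\Ecal)T.
 \label{eq:reference}
\end{equation}
Moreover, $H(S)\le C\Ecal T$ for every distribution of $X$.
\end{lemma}
\begin{IEEEproof}
\emph{Blocks.} Partition $[0,T]$ from left to right. For a block starting at $s$, define $\tau$ by
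\begin{equation}
 \int_s^{s+\tau}(|v|+\Lambda)\dd t=\eps^2/64.
\end{equation}
End the block at the first $r$ for which $r-s=\tau/\sqrt\Lambda$, or $\int_s^r|v|=\sqrt\tau$, or $r=T$. Throughout the block, $1/\tau\le64\Mcal/\eps^2$. The first stopping condition thus implies $1\le C\eps^{-2}\sqrt\Lambda\int_s^r\Mcal$, and the second implies $1\le C\eps^{-1}\int_s^r\Mcal^{3/2}$. Since $\Mcal\ge\Lambda\ge\eps^{-2}$, the number of blocks is
\begin{equation}
 n_b\le1+C\eps^{-2}\int_0^T\Mcal^{3/2}\le C\Lambda(\Lambda+p)^{3/2}T.
\end{equation}
In particular, $n_b\ln\Lambda\le C\Ecal T$.

\emph{Releases within one block.} We claim that, for $r$ in the block starting at $s$ and some $K_0=e^{C\sqrt\Lambda}$,
\begin{equation}
 \int h_r^2/h_s\le C,\qquad \int(h_s-K_0h_r)_+\le3e^{-2\Lambda}.
 \label{eq:compare}
\end{equation}
In the coordinate $x-\int_s^tv$, a molecule released at $r$ has no drift and starts at a point $z_0$ with $|z_0|\le\sqrt\tau$. Stop it on reaching $d=\eps/2$ or at time $s+\tau$, whichever comes first. Let $P_r$ be the law of the stopping place and time. The molecule has not yet reached $x=\eps$, so $h_r$ is obtained from $P_r$ by a kernel independent of $r$. By data processing, it suffices to prove \eqref{eq:compare} for $P_r$ and $P_s$.

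Put $d'=d-z_0$ and $\tau'=\tau-(r-s)$. We have $\tau\le d^2/(16\Lambda)$, and both $d'/d$ and $\tau'/\tau$ lie within $\Lambda^{-1/2}$ of $1$. Let $\gamma_t$ be the centered Gaussian density of variance $2t$, and let $\ell_d(t)=d(4\pi t^3)^{-1/2}e^{-d^2/4t}$. By the reflection principle, the two parts of $P_r$ have densities
\begin{equation}
 \ell_{d'}(t-r)\quad(r<t<s+\tau),\qquad
 \gamma_{\tau'}(z-z_0)\bigl(1-e^{-d'(d-z)/\tau'}\bigr)\quad(z<d).
\end{equation}
The last factor is within a factor $2$ of its counterpart for $P_s$.

Since $\ell_d$ increases on $(0,\tau)$, the first part contributes at most
$\int_0^\infty\ell_{d'}^2/\ell_d=d'^2/(d\sqrt{2d'^2-d^2})\le C$
to the first integral in \eqref{eq:compare}. The second part contributes at most $2\int\gamma_{\tau'}(z-z_0)^2/\gamma_\tau(z)\dd z\le C$.

Under $P_s$, with probability at least $1-3e^{-2\Lambda}$, the molecule survives to time $s+\tau$ and ends in $|z|\le\sqrt{8\Lambda\tau}$. On that event,
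\begin{equation}
 \frac{\mathrm{d}P_s}{\mathrm{d}P_r}
 \le2\exp\Bigl[\frac{(z-z_0)^2}{4\tau'}-\frac{z^2}{4\tau}\Bigr]\le e^{C\sqrt\Lambda}.
\end{equation}
This proves \eqref{eq:compare}.

\emph{Labels.} Let block $j$ start at $s_j$ and have $X$-mass $m_j$. Define
\begin{equation}
 k_j=\lceil\log_2\max\{1,m_j\}\rceil,\qquad S=(k_j)_j,\qquad
 \bar f=\nu+\sum_j2^{k_j}h_{s_j}.
\end{equation}
Then $m_j\le2^{k_j}\le2m_j+1$, which gives the third bound in \eqref{eq:reference}. Cauchy--Schwarz across blocks and then within each block gives $\int f_X^2/\bar f\le C\sum_jm_j^22^{-k_j}\le CNT$. With $K=2K_0$, the second inequality in \eqref{eq:compare} gives
\begin{equation}
 \int(\bar f/K-f_X)_+\le\nu T+n_b+3e^{-2\Lambda}NT\le C\Ecal T.
\end{equation}
Finally, $\sum_{k\ge0}(k+2)^{-2}<1$ and $\ln(k_j+2)\le C\ln\Lambda+m_je^{-2\Lambda}$. Hence
$H(S)\le2\E\sum_j\ln(k_j+2)\le Cn_b\ln\Lambda+2\nu T\le C\Ecal T$.
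\end{IEEEproof}

\section{Proof of the Waveform Bound}
\label{app:converse}
We have $I(M;Y_s)\le H(S)+I(M;Y_s\mid S)$, and $\Ecal$ is absorbed by the error terms in \eqref{eq:converse}. We may therefore condition on one label. The messages then have probabilities $\pi_i$, sources $f_i$ at $x=\eps$, and a common reference $\bar f$.

Replace these functions by their averages on a fine common grid. This preserves \eqref{eq:reference} by convexity. As the grid is refined, the output laws converge in total variation, and so the mutual information converges. Thus we may assume that all sources are step functions.

A source $f$ produces a concentration $c$ and an output intensity $y$ through
\begin{equation}
 c_t+vc_x=c_{xx}+f(t)\,\boldsymbol\delta_\eps,\qquad c(1,t)=0,\qquad y(t)=-c_x(1,t),
 \label{eq:pde}
\end{equation}
where $\boldsymbol\delta_\eps$ is the unit point mass at $\eps$. Let $(c_i,y_i)$ correspond to $f_i$ with zero initial data. Let $(\bar c,\bar y)$ correspond to $\bar f$, preceded by a unit source on $[-1,0]$. Then $\bar c>0$ for $x<1$ and $t>-1$.

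Between the finitely many jump times of the data, these solutions are smooth on each side of $\eps$ and have Gaussian decay at $-\infty$. Hopf's lemma gives $\bar y>0$ there. Each ratio $c_i/\bar c$ is bounded because $\bar f\ge\nu$. These facts justify the integrations by parts below.

\subsection{From counting noise to a determinant}
Put $e_i=y_i\sqrt{K/\bar y}\in L^2(0,T)$ and
\begin{equation}
 \Sigma=\sum_i\pi_i\,e_i\otimes e_i,\qquad
 \mathcal D=\tfrac12\ln\det(I+\Lambda\Sigma).
\end{equation}
Give the receiver an extra observation $\widetilde Y$, equal to $\sqrt\Lambda\,e_M$ plus independent standard Gaussian noise in the span of the $e_i$. Then $I(M;\widetilde Y)\le\mathcal D$. Linear estimation from $\widetilde Y$ gives a function $\tilde y$ with
\begin{equation}
 \E\int\frac{K(y_M-\tilde y)^2}{\bar y}
 \le\operatorname{tr}\Sigma(I+\Lambda\Sigma)^{-1}\le\frac{2\mathcal D}{\Lambda}.
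\end{equation}
Let $\hat y=\max\{\tilde y,\bar y/K\}$. The relative entropy between Poisson processes of intensities $y$ and $\hat y$ is
\begin{equation}
 \int\Bigl(y\ln\frac y{\hat y}-y+\hat y\Bigr)
 \le\int\frac{(y-\hat y)^2}{\hat y}
 \le2\int\frac{K(y-\tilde y)^2}{\bar y}+2\int\Bigl(\frac{\bar y}K-y\Bigr)_+.
\end{equation}
Its expectation at $y=y_M$ bounds $I(M;Y_s\mid\widetilde Y)$. Transport preserves positivity and does not create mass, so the last integral is at most $1+C\Ecal T$ by \eqref{eq:reference}. Therefore
\begin{equation}
 I(M;Y_s)\le(1+4/\Lambda)\mathcal D+C\Ecal T.
 \label{eq:poisson}
\end{equation}

\subsection{A balance law for the determinant}
From now on, use $x-\delta(t)$ as the spatial coordinate and call it $x$. The drift becomes $\bar v$. The source lies in $[0,2\eps]$ and the receiver in $[1-\eps,1+\eps]$. Let $J=[4\eps,1-4\eps]$, and define $\lambda$ by $e^{2\lambda}=\Lambda Ke^{2\Lambda}$. Since $\lambda\le(1+C\eps)\Lambda$, there is a smooth function $\phi$, equal to $-\lambda$ to the left of $J$ and to $0$ on its right, such that
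\begin{equation}
 0\le\phi'\le\mu,\qquad|\phi''|\le C\mu/\eps,\qquad
 \Lambda\le\mu\le(1+C\eps)\Lambda.
\end{equation}

For a real vector $\xi$, let $(f,c,y)=\sum_i\xi_i\sqrt{\Lambda K\pi_i}\,(f_i,c_i,y_i)$. Define a symmetric matrix $G(t)$ by
\begin{equation}
 \xi^{\mathsf T}G(t)\xi=|\xi|^2+\int z^2\dd x+\int_0^t\frac{y^2}{\bar y}\dd r,
 \qquad z=\frac{e^\phi c}{\sqrt{\bar c}}.
 \label{eq:G}
\end{equation}
It is continuous and piecewise smooth, with $G(0)=I$, $G\succeq I$, and $\mathcal D\le\frac12\ln\det G(T)$.

Put $g=c/\bar c$ and $h=c^2/\bar c$. Away from the source, \eqref{eq:pde} gives
\begin{equation}
 h_t+\bar vh_x-h_{xx}=-2\bar c\,g_x^2.
\end{equation}
At the source, $h$ is injected at rate $2gf-g^2\bar f\le f^2/\bar f$. At the receiver, $h=0$ and $-h_x=y^2/\bar y$. This outflow cancels the derivative of the last term in \eqref{eq:G}. Multiplying by $e^{2\phi}$, integrating, and discarding the dissipation outside $J$ yields
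\begin{equation}
 \tfrac12\xi^{\mathsf T}G'\xi\le Q(z)+\frac{e^{-2\lambda}f^2}{2\bar f},\qquad
 Q(z)=\int_J\bigl[Vz^2-(z_x-bz)^2\bigr]\dd x,
 \label{eq:energy}
\end{equation}
where
\begin{equation}
 \psi=\ln\bar c,\qquad b=\phi'+\tfrac12\psi_x,\qquad V=2\phi'^2+\phi''+\bar v\phi'.
\end{equation}

At a fixed time, let $\xi$ run over the columns of $G^{-1/2}$, and call the resulting functions $z_k$ and $f^{(k)}$. The left sides of \eqref{eq:energy} sum to $\frac12(\ln\det G)'$. By \eqref{eq:G}, the Gram matrix of the $z_k$ is at most $I$. Also $\sum_k(f^{(k)})^2\le\Lambda K\sum_i\pi_if_i^2$. Integrating and using \eqref{eq:reference}, we obtain
\begin{equation}
 \mathcal D\le\int_0^T\sum_kQ(z_k)\dd t+C\nu T.
 \label{eq:balance}
\end{equation}

\subsection{The growth rate at one instant}
We use the local Li--Yau inequality \cite[Theorem~1.2]{liyau} in the following form. If $F>0$ solves $F_t=F_{xx}$ on $(-R,R)\times(0,\tau]$ and $0<\eps\le1$, then at $(0,\tau)$,
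\begin{equation}
 \frac{F_x^2}{F^2}-(1+\eps)\frac{F_t}{F}\le C\Bigl(\frac1{\eps R^2}+\frac1\tau\Bigr).
\end{equation}
Apply it to $\bar c$ in the frame moving with the fluid, with $R=\eps$ and $\tau=\eps/\Mcal(t)$. The fluid moves at most $\eps$ during this time, so a cylinder ending at a point of $J$ avoids both source and receiver. Thus, on $J$,
\begin{equation}
 -\psi_{xx}\le\eps\psi_x^2+B,\qquad B=C\bigl(\eps^{-3}+\Mcal(t)/\eps\bigr).
 \label{eq:liyau}
\end{equation}

Fix $t$ and put $V_*=\mu^2+\mu|\bar v|+B$, so that $V\le CV_*$. For a function vanishing at the ends of a subinterval, integration by parts turns the integral defining $Q$ on that subinterval into $\int[(V-b^2-b_x)z^2-z_x^2]$. Here
\begin{equation}
 V-b^2-b_x=\phi'^2+\phi'(\bar v-\psi_x)-\tfrac14\psi_x^2-\tfrac12\psi_{xx}\le U(\psi_x),
\end{equation}
where we used convexity in $\phi'\in[0,\mu]$ and \eqref{eq:liyau}, and
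\begin{equation}
 U(w)=\Bigl[\bigl(\mu^2+\mu(\bar v-w)\bigr)_++B-\tfrac18w^2\Bigr]_+.
\end{equation}
Introduce the current velocity $u=\bar v-\psi_x$ and the function
\begin{equation}
 A=\min\bigl\{(\mu^2+\mu u)_+,\ 3\mu^2+\mu|\bar v|\bigr\}.
 \label{eq:A}
\end{equation}
Since $\mu|w|-w^2/8\le2\mu^2$, we have $U(\psi_x)\le A+B$, and $U\le3V_*$ everywhere.

Split $J$ into $n$ equal cells. On a cell $J'$, consider the part of $Q$ supported there as a form on $H^1(J')$. The restricted $z_k$ still have Gram matrix at most $I$, so their total contribution is at most the sum of the positive eigenvalues of this form. Every eigenvalue is at most $CV_*$. Since $H^1_0(J')$ has codimension two, the min--max principle bounds the $(j+2)$th largest eigenvalue by $\sup_{J'}U(\psi_x)-\pi^2j^2/|J'|^2$. Comparing the sum over $j\ge1$ with an integral gives
\begin{equation}
 \sum_kQ(z_k)\le CnV_*+\frac2{3\pi}\sum_{J'}|J'|\sup_{J'}U(\psi_x)^{3/2}.
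 \label{eq:bracket}
\end{equation}

To replace this Riemann sum by an integral, we bound a total variation. The function $U^{3/2}$ has Lipschitz constant at most $CV_*$ and vanishes for $|w|\ge w_0=9\sqrt{V_*}$. Clip $\psi_x$ to $[-w_0,w_0]$. By \eqref{eq:liyau}, the clipped function has derivative at least $-(\eps w_0^2+B)$. Its total variation on $J$ is therefore at most
\begin{equation}
 2w_0+2(\eps w_0^2+B)\le C(\eps V_*+B),
\end{equation}
where we used $\sqrt{V_*}\le\eps V_*+1/\eps$. The Riemann sum in \eqref{eq:bracket} thus exceeds $\int_JU(\psi_x)^{3/2}$ by at most $CV_*(\eps V_*+B)/n$. Moreover, $U(\psi_x)^{3/2}\le A^{3/2}+CB\sqrt{V_*}$. Taking $n=\lceil\sqrt{\eps V_*+B}\rceil$ yields
\begin{equation}
 \sum_kQ(z_k)\le\frac2{3\pi}\int_JA^{3/2}\dd x+CV_*\sqrt{\eps V_*+B}.
 \label{eq:instant}
\end{equation}

\subsection{Averaging over the waveform}
By \eqref{eq:maximal} and $\eps^2\Lambda\ge1$,
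\begin{equation}
 \|B\|_{3/2}\le C\eps\Lambda(\Lambda+p),\qquad \|V_*\|_{3/2}\le C\Lambda(\Lambda+p).
\end{equation}
H\"older's inequality then bounds the time average of the last term of \eqref{eq:instant} by $C\sqrt\eps\,\Psi(\Lambda,p)$.

It remains to bound the average $\mathcal A=\frac{2}{3\pi T}\int_0^T\!\int_JA^{3/2}$. The second entry of \eqref{eq:A} and Minkowski's inequality give
\begin{equation}
 \mathcal A\le\Psi(\mu,p+2\mu)\le(1+C\eps)\Psi(\Lambda,p+2\Lambda).
 \label{eq:second}
\end{equation}

For the first entry, we compare the energies of $u$ and $\bar v$. Between source and receiver, $\psi_t+u\psi_x=\psi_{xx}$. Squaring $\bar v=u+\psi_x$ therefore gives the identity
\begin{equation}
 u^2=\bar v^2-\psi_x^2-2\psi_{xx}+2\psi_t.
\end{equation}
Choose a smooth cutoff $0\le\eta\le1$, equal to $1$ on $J$ and supported in $[3\eps,1-3\eps]$, with $\int\eta'^2\le C/\eps$. Integration by parts gives
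\begin{equation}
 \int\eta^2(\psi_x^2+2\psi_{xx})=\int(\eta^2\psi_x^2-4\eta\eta'\psi_x)\ge-4\int\eta'^2.
\end{equation}
Consequently,
\begin{equation}
 \frac1T\int_0^T\!\!\int_Ju^2\le\|\bar v\|_2^2+\frac C\eps
 +\frac2T\Bigl[\int\eta^2\psi\dd x\Bigr]_{t=0}^{t=T}.
 \label{eq:moser}
\end{equation}
The integral at time $0$ is a finite constant depending only on $\eps$. At time $T$, Jensen's inequality and \eqref{eq:reference} bound it above by $\ln(2+C(N+\Ecal)T)$. Hence the last term of \eqref{eq:moser} is at most $1$ once $T\ge T_0(\Lambda,\eps,N,p)$.

Extend $u$ by zero from $J$ to $[0,1]$. Concavity of $\Psi(\mu,|u|)$ in $u^2$, together with $\eps^{-1/2}\le\eps\Lambda$, now gives
\begin{equation}
 \mathcal A\le\Psi\bigl(\mu,\|\bar v\|_2+C\eps^{-1/2}\bigr)
 \le(1+C\eps)\Psi(\Lambda,\|\bar v\|_2).
 \label{eq:first}
\end{equation}
Combine \eqref{eq:poisson}, \eqref{eq:balance}, and \eqref{eq:instant} with the smaller of \eqref{eq:second} and \eqref{eq:first}. Since $\Psi(\Lambda,p+2\Lambda)\le C\Psi(\Lambda,p)$, the factors $1+C\eps$ and $1+4/\Lambda$ are absorbed by the error terms. This proves \eqref{eq:converse}.
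\end{document}
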